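\documentclass[aps,prd,11pt]{revtex4-1}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Bounds on the chiral condensate and zero temperature entropy of cubic supercharges with arbitrary isotropic couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cubic supercharge $Q$ of the supersymmetric Sachdev-Ye-Kitaev (SYK) model of $N$ Majorana fermions for fixed real couplings, with no disorder average. We call the couplings isotropic if all normalized linear combinations of the fermions interact with the same total strength, as they do asymptotically in the Gaussian ensemble. For all isotropic couplings we prove that the fraction of zero modes is at most $e^{-0.0101N}$, and that the fraction of eigenvalues with $|E|\le\sigma/2$ is at most $e^{-N/192}$, where $\sigma^2$ is the second moment of the spectrum. The chiral condensate therefore vanishes. An explicit example, whose zero temperature entropy exceeds the SYK value, shows that $0.0101$ cannot be raised to $0.048$. The same bounds hold for arbitrary cubic couplings with $N$ replaced by an effective number of fermions. As a consequence, every cubic $\mathcal N=2$ supercharge of slice rank $r$ has at most a fraction $e^{-r/50}$ of BPS states. We also show that for isotropic couplings the spectrum lies in $|E|\le\sqrt{15/2}\,\sigma$, while $\sqrt7\,\sigma$ is attained. The restriction to three-body terms is essential: for every odd $q\ge5$ there are isotropic $q$-body supercharges with a nonzero chiral condensate.
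\end{abstract}

\maketitle

\section{Introduction}

The density of small eigenvalues of a Dirac operator is an order parameter. It determines the chiral condensate through the Banks-Casher relation \cite{banks}, and it fixes the scale on which chiral random matrix theory applies \cite{shuryak}. Most of what is known about it concerns averages over gauge fields. There are also inequalities, such as those of Vafa and Witten \cite{vafa}, that hold for each field separately, and so limit what any choice of measure can achieve.

The supercharge $Q$ of the supersymmetric SYK model \cite{fu}, a polynomial of odd degree $q$ in $N$ Majorana fermions, is a many-body analogue of a Dirac operator \cite{li,kanazawa}. Garc\'\i a-Garc\'\i a, Jia and Verbaarschot \cite{ggjv} studied its spectrum for $q=3$ and Gaussian couplings, by exact diagonalization and by the Q-Hermite approximation. They found that the chiral condensate vanishes in the thermodynamic limit. The normalized density at the origin decreases exponentially with $N$, with a fitted exponent $0.0695$. This is close to the value $0.0719$ given by the zero temperature entropy of the path integral solution \cite{fu}.

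Rigorous work on SYK spectra has concentrated on independent random couplings. For fixed odd $q$, the normalized spectral density converges to two point masses \cite{feng}. For even $q$, the free energy and the spectral edge have been determined \cite{he}. For fixed couplings, the general tool is fermionic hypercontractivity \cite{carlen}. As we recall in section III, for $q=3$ it bounds the fraction of small eigenvalues only by $\exp(-cN^{1/4})$.

It is then natural to ask what is responsible for the findings of Ref.~\cite{ggjv}. Does the condensate vanish because of the disorder, or because the supercharge is cubic? Can correlated or disorder-free couplings restore it? How much zero temperature entropy can a supercharge have?

We show that for $q=3$ the exponential suppression needs no disorder. It holds for all couplings that do not single out a few fermions, and we locate the best exponent within a factor of five. Our main result is a bound on the partition function that holds at every temperature and for every real cubic supercharge. We know of no earlier exponential bound of this generality. It also gives an upper bound on the number of BPS states of every cubic $\mathcal N=2$ model, complementing the lower bound from the Witten index \cite{fu}. For $q\ge5$ we show by example that the corresponding statement about the condensate is false.

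Section II introduces the model and states the bounds on the spectral density, the resolvent and the entropy. Section III contains the examples that limit their improvement. The $\mathcal N=2$ model is treated in section IV, and open questions are collected in section V. The partition function is bounded in Appendix A and the spectral edge in Appendix B. Appendix C relates the effective number of fermions to the slice rank.

\section{Model, spectral density and thermodynamic properties}

\subsection{The model}

Let $N$ be even and $\{\gamma_i,\gamma_j\}=2\delta_{ij}$. The supercharge and the Hamiltonian are
\begin{equation}
Q=i\sum_{i<j<k}J_{ijk}\gamma_i\gamma_j\gamma_k,\qquad H=Q^2,
\label{Q}
\end{equation}
where $J$ is any nonzero real antisymmetric tensor. We write $\tr$ for the trace on the Hilbert space divided by its dimension $2^{N/2}$. For matrices of couplings, $\Tr$ is the ordinary trace and $|A|^2=\Tr A^TA$. The fraction of eigenvalues $E$ of $Q$ that obey a given condition is denoted by $\nu(\cdot)$. The spectrum is symmetric under $E\to-E$, and its second moment is
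\begin{equation}
\sigma^2=\tr Q^2=\sum_{i<j<k}J_{ijk}^2 .
\end{equation}

The distribution of the interaction among the fermions is described by the positive semidefinite matrix
\begin{equation}
R_{il}=\sum_{j<k}J_{ijk}J_{ljk},\qquad \Tr R=3\sigma^2 .
\end{equation}
For a unit vector $v$, the number $v^TRv$ is the sum of the squared couplings that involve the fermion $v\cdot\gamma$. Let $\tau$ be the largest eigenvalue of $R$. We define the effective number of fermions as
\begin{equation}
N_*=\frac{3\sigma^2}{\tau}\le N .
\end{equation}
The couplings are called \emph{isotropic} if $R$ is a multiple of the identity, that is, if $N_*=N$.

This is a weak condition. It holds for any tensor that is invariant under a group acting irreducibly on $\mathbb R^N$. It holds for couplings $\pm1$, with any signs, on a set of triples that pairwise share at most one fermion and cover all fermions equally often. It also holds asymptotically in the Gaussian ensemble. There, for unit variance, $v^TRv$ is a $\chi^2$ variable with $\binom{N-1}{2}$ degrees of freedom. A union bound over a $1/4$-net of the sphere, with at most $9^N$ points, gives $\|R-\binom{N-1}{2}\|=O(N^{3/2})$ with probability at least $1-e^{-N}$. On this event $N_*=N(1-o(1))$.

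Our starting point is the representation of $H$ in terms of the superpartners of the fermions,
\begin{equation}
B_i=\frac12\{Q,\gamma_i\}=i\sum_{j<k}J_{ijk}\gamma_j\gamma_k,
\qquad
S\equiv\sum_iB_i^2=Q^2+2\sigma^2 .
\label{S}
\end{equation}
This is the familiar formula for the square of a three-form in a Clifford algebra \cite{agricola}. To check it, write $Q=\sum_IJ_I\gamma_I$, where the $\gamma_I$ are the Hermitian cubic monomials in Eq.~(\ref{Q}). Then $B_i=\gamma_i\sum_{I\ni i}J_I\gamma_I$, and $\gamma_i$ commutes with each term of the sum. Hence $S=\sum_{I,I'}|I\cap I'|J_IJ_{I'}\gamma_I\gamma_{I'}$. Monomials that share zero or two fermions anticommute, and cancel both in $S$ and in $Q^2$. The two operators thus differ only in the weight of the terms with $I=I'$.

We also use the antisymmetric matrices $(J_i)_{jk}=J_{ijk}$. Their Gram matrix is $\Tr J_i^TJ_l=2R_{il}$. This, and the total antisymmetry of $J$, give
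\begin{equation}
\sum_i(\Tr AJ_i)^2\le2\tau|A|^2,\qquad \sum_iJ_i^TJ_i=2R,
\label{two}
\end{equation}
for every real matrix $A$.

\subsection{The spectral density of the supercharge}

Let $D(p\|p')=p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}$ be the relative entropy of two coins.

\begin{theorem}
For every real cubic supercharge and every $\beta\ge0$,
\begin{equation}
\tr e^{-\beta Q^2}\le e^{2\beta\sigma^2}\left(\frac34+\frac14e^{-8\tau\beta}\right)^{N_*/2}.
\label{main}
\end{equation}
Consequently, for $0\le\theta\le1$,
\begin{equation}
\nu(|E|\le\theta\sigma)\le e^{-N_*f(\theta)},\qquad
f(\theta)=\frac12D\Big(\frac{2+\theta^2}{12}\Big\|\frac14\Big)\ge\frac{(1-\theta^2)^2}{108}.
\label{tail}
\end{equation}
In particular, the fraction of zero modes is at most $e^{-N_*f(0)}$, with $f(0)=0.01011\ldots$
\end{theorem}

We prove Eq.~(\ref{main}) in Appendix A. Because the $B_i$ are bilinear, they generate rotations, and $e^{-\beta S}$ is governed by a heat equation on the group ${\rm Spin}(N)$. We compare its solution with an explicit determinant.

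To deduce Eq.~(\ref{tail}), put $x=8\tau\beta$ and $p=(2+\theta^2)/12\le1/4$. Since $\sigma^2=\tau N_*/3$,
\begin{equation}
\nu(|E|\le\theta\sigma)\le e^{\beta\theta^2\sigma^2}\tr e^{-\beta Q^2}
\le\left[e^{px}\left(\frac34+\frac14e^{-x}\right)\right]^{N_*/2}.
\end{equation}
The minimum of the bracket over $x\ge0$ is $e^{-D(p\|1/4)}$. The quadratic lower bound on $f$ follows from $\partial_p^2D=1/(p(1-p))\ge16/3$ for $p\le1/4$.

The two sides of Eq.~(\ref{main}) agree to first order in $\beta$. The second order gives $\tr(Q^2-\sigma^2)^2\le54\sigma^4/N_*$. The density of $E/\sigma$ therefore converges to two point masses at $\pm1$ along every sequence of couplings with $N_*\to\infty$.

Next we consider the edge $E_0=\|Q\|$ of the spectrum. In the Q-Hermite approximation, $E_0/\sigma$ tends to $\sqrt2$ \cite{ggjv}.

\begin{theorem}
Every real cubic supercharge satisfies
\begin{equation}
E_0^2\le6\sigma^2+\frac{\tau N}{2}.
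\label{edge}
\end{equation}
For isotropic couplings, $E_0\le\sqrt{15/2}\,\sigma$.
\end{theorem}

Worst-case bounds for quartic operators such as $Q^2$ have been studied in Refs.~\cite{hastings,christiansen,parekh,finetti}. The proof in Appendix B compares an eigenvector with the Gaussian state that has the largest overlap with it, a device also used in Ref.~\cite{finetti}. Our contribution here is the constant. It comes from the antisymmetry of $J$, and we shall see that $\sqrt{15/2}$ is within $4\%$ of the optimum.

\subsection{The resolvent}

As in Ref.~\cite{ggjv}, the normalized resolvent on the imaginary axis is $iG(is)=\tr\,s(Q^2+s^2)^{-1}$. In units of $\sigma$, the chiral condensate of a sequence of supercharges is
\begin{equation}
\Sigma=\lim_{s\to0}\limsup_{N\to\infty}\sigma\,iG(i\sigma s).
\end{equation}
We split the spectrum at $|E|=\sigma/2$ and use $f(1/2)\ge1/192$. For every $s>0$ this gives
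\begin{equation}
\sigma\,iG(i\sigma s)\le4s+\frac1s\,e^{-N_*/192}.
\end{equation}
Thus $\Sigma=0$ whenever $N_*\to\infty$, and for $s=\frac12e^{-N_*/384}$ the left hand side is at most $4e^{-N_*/384}$.

The same estimate can be read in the other direction. Suppose that a fraction $\delta$ of the eigenvalues lies in $|E|\le\sigma/2$. Then
\begin{equation}
\frac{\tau}{\sigma^2}\ge\frac1{64\log(1/\delta)} .
\end{equation}
A cubic supercharge can therefore have a condensate only if a single fermion takes part in a finite fraction of the whole interaction. This does occur. If $Q=\gamma_0\sum_{b=1}^mZ_b$, where the $Z_b$ are bilinears $i\gamma\gamma'$ on disjoint pairs of other fermions, the limiting density is Gaussian.

\subsection{Thermodynamic properties}

The zero temperature entropy counts the states whose energy is a vanishing fraction of the mean energy $\sigma^2$. Per fermion, it is
\begin{equation}
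s_0=\lim_{\theta\to0}\limsup_{N\to\infty}\frac1N\log\left[2^{N/2}\nu(|E|\le\theta\sigma)\right].
\end{equation}
By Theorem 1, every sequence of cubic supercharges with $N_*/N\to1$ obeys
\begin{equation}
s_0\le\frac12\log2-f(0)<0.3365 .
\label{s0}
\end{equation}
For comparison, the entropy of the full Hilbert space is $0.3466$, and the path integral value for the Gaussian ensemble is $\frac14\log3=0.2747$ \cite{fu}.

\section{Exactly solvable couplings and limits on improvement}

All examples in this section are deterministic. A uniformly random signed permutation of the fermions leaves the spectrum unchanged, and makes the couplings centered, uncorrelated and of equal variance. Each example thus also defines an ensemble with the same covariance as the SYK model. When the number of fermions is odd we add a spectator.

\subsection{Two block models}

Supercharges $Q_a$ on disjoint sets of fermions anticommute. For $Q=\sum_aQ_a$ we therefore have $Q^2=\sum_aQ_a^2$, and the terms are commuting variables that are independent under $\tr$.

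First take blocks of three complex fermions, with $Q_a=4(c_1^\dagger c_2^\dagger c_3^\dagger+c_3c_2c_1)$. In terms of six Majorana fermions, $Q_a$ consists of four monomials with coefficients $\pm1$. Any two of them share one fermion, and each fermion lies in two of them, so $Q$ is isotropic. The operator $Q_a$ annihilates the six states with one or two particles. Hence
\begin{equation}
\nu(E=0)=(3/4)^{N/6}=e^{-0.04794\ldots N},\qquad s_0=\frac16\log6=0.2986\ldots
\label{su3}
\end{equation}
The exponent $f(0)$ cannot be raised to $0.048$. The largest zero temperature entropy of an isotropic cubic supercharge lies between $0.2986$ and $0.3365$, so it is strictly above the SYK value.

Next take an even number of blocks of seven fermions, with one monomial for each line of the Fano plane. These couplings are again isotropic. Two lines meet in one point, so the seven monomials of a block commute. Choose the couplings $\pm1$ so that all seven terms equal $+1$ on some common eigenvector. This is the three-form of the octonions, whose spectrum is classical and can be found as follows.

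The incidence matrix of the plane has binary rank four, so the seven terms have at most 16 joint eigenvalues. Conjugation by $\gamma_i$ times a fermion outside the block reverses the three terms that contain $i$. These reversals generate the 16 words of the Hamming code, whose weights $0,3,4,7$ have multiplicities $1,7,7,1$. All 16 joint eigenvalues therefore occur equally often. It follows that $Q_a^2=49$ with weight $1/8$, and $Q_a^2=1$ with weight $7/8$. Since $\sigma^2=N$,
\begin{equation}
E_0=\sqrt7\,\sigma,\qquad
\nu(|E|\le\theta\sigma)=\exp\left[-\frac N7D\Big(\frac{7\theta^2-1}{48}\Big\|\frac18\Big)+o(N)\right]
\label{g2}
\end{equation}
for $1/7\le\theta^2\le1$.

The optimal constant in Theorem 2 for isotropic couplings thus lies between $\sqrt7=2.645\ldots$ and $\sqrt{15/2}=2.738\ldots$ As $\theta\to1$, the rate in Eq.~(\ref{g2}) is asymptotic to $(1-\theta^2)^2/72$. Near the peaks of the density, the rate in Theorem 1 can be improved by at most a factor $3/2$.

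\subsection{A single strongly coupled fermion}

One additional fermion can close a gap and produce many exact zero modes. Let $m$ be odd. For $a=1,\dots,m$, take two fermions $\xi_a,\eta_a$ and an even Hermitian monomial $\Gamma_a$ with $\Gamma_a^2=1$, all on distinct fermions. With one more fermion $\gamma_0$, define
\begin{equation}
Q_1=\sum_a\Gamma_a\xi_a,\qquad K=i\sum_a\xi_a\eta_a,\qquad Q=Q_1+\sqrt m\,\gamma_0K .
\label{hub}
\end{equation}
This supercharge is cubic if the $\Gamma_a$ are bilinear. Although $Q_1^2=m$, we claim that
\begin{equation}
\nu(E=0)\ge2^{-m}\binom{m-1}{(m-1)/2}\sim\frac1{\sqrt{2\pi m}} .
\label{hubzero}
\end{equation}

To see this, put $Q_2=\sum_a\Gamma_a\eta_a$. Then $Q_2^2=m$ and $\{Q_1,Q_2\}=0$, so $Y=iQ_1Q_2/m$ is Hermitian with $Y^2=1$. The operators $K$ and $Y$ have the same commutators with the two supercharges, namely $-2iQ_2$ with $Q_1$ and $2iQ_1$ with $Q_2$. Hence $K'=K-Y$ commutes with $Q_1$, $Q_2$ and $Y$. It also commutes with $\gamma_0$.

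Conjugation by $Q_1$ fixes $K'$ and reverses $Y$, so that
\begin{equation}
\cos^mt=\tr e^{itK}=\cos t\,\tr e^{itK'} .
\end{equation}
Therefore $K'$ is distributed as a sum of $m-1$ independent signs.

On the kernel of $K'$ we have $Q/\sqrt m=Q_1/\sqrt m+\gamma_0Y$, a sum of two commuting involutions. Conjugation by $\gamma_0$ reverses the first and fixes the second. They are thus opposite on exactly half of this kernel, which proves Eq.~(\ref{hubzero}).

\subsection{Higher values of $q$}

Let $Q=\sum_{|I|=q}J_I\gamma_I$, with $q$ odd, real antisymmetric couplings and Hermitian monomials $\gamma_I^2=1$. For $1\le r<q$, let $M_r$ be the matrix with entries $J_{TA}$, where $T$ and $A$ are increasing lists of $r$ and $q-r$ indices. Isotropy means that $R=M_1M_1^T$ is a multiple of the identity. A stronger way to require that the couplings be spread out is to control
\begin{equation}
\tau_q=\max_{1\le r<q}\|M_r\|^2\ge\frac{q\sigma^2}{N}.
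\end{equation}
For $q=3$ this equals $\tau$. In the next statement, $c_q$ and $C_q$ are positive constants that depend only on $q$.

\begin{theorem}
(a) For every odd $q\ge5$ there is a sequence of isotropic supercharges with $\Sigma=\sqrt{\pi/2}$ and $E_0=\sigma\sqrt{N/q}$.

(b) For every odd $q\ge3$ and all real couplings,
\[
\nu(|E|\le\sigma/2)\le C_q\exp\left[-c_q(\sigma^2/\tau_q)^{1/(2q-2)}\right].
\]

(c) For every odd $q\ge9$ there is a sequence of supercharges with $\tau_q\le C_q\sigma^2/N$ and $\nu(E=0)\ge\exp(-C_qN^{4/(q-3)})$.
\end{theorem}

Isotropy alone therefore does not exclude a condensate for $q\ge5$. The stronger condition does exclude it. However, for $q\ge9$ it guarantees only a stretched exponential suppression, with a power of $N$ of order $1/q$.

For (a), take $m$ even and $N=qm$. Let $\chi_1,\dots,\chi_m$ be monomials of degree $q-2$ and $Z_1,\dots,Z_m$ bilinears, all Hermitian involutions on distinct fermions. Put $Q=(\sum_a\chi_a)(\sum_bZ_b)$. Each fermion lies in $m$ terms, and two different terms share at most $q-2$ fermions. Hence $R$ is $m$ times the identity, and $\sigma=m$. Since $Q^2=m(\sum_bZ_b)^2$, the variable $E/\sigma$ is distributed as $m^{-1/2}\sum_bZ_b$. Its maximum is $\sqrt m$ and its limit is a standard Gaussian, so $\Sigma=\pi/\sqrt{2\pi}$.

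Part (b) is a routine application of hypercontractivity. Let $X=Q^2-\sigma^2$, and group the pairs of monomials in $Q^2$ by the number $r$ of fermions they share. Disjoint pairs cancel, and we obtain
\begin{equation}
X=\sum_{r=1}^{q-1}\pm\sum_{A\cap A'=\emptyset}(M_r^TM_r)_{AA'}\,\gamma^A\gamma^{A'} .
\end{equation}
Here $\gamma^A$ is the ordered product, and the sign depends only on $r$ and $q$. Each monomial arises from at most $4^q$ pairs $(A,A')$, and $|M_r^TM_r|^2\le\tau_q\binom qr\sigma^2$. Hence $\tr X^2\le8^q\tau_q\sigma^2$.

By the theorem of Carlen and Lieb \cite{carlen}, a Hermitian polynomial of degree at most $d$ in the $\gamma_i$ satisfies $(\tr|X|^p)^{1/p}\le(p-1)^{d/2}(\tr X^2)^{1/2}$ for $p\ge2$. With $d=2q-2$, Markov's inequality gives $\nu(|E|\le\sigma/2)\le(C_qp^{q-1}\sqrt{\tau_q}/\sigma)^p$. We choose $p$ so that the base equals $1/e$. If this requires $p<2$, the claim is trivial.

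For (c), write $q=2j+3$ with $j\ge3$, and take the $\Gamma_a$ in Eq.~(\ref{hub}) of degree $q-1$. Add $k=\lceil jm^{2/j}\rceil$ bilinears $Z_b$ on new fermions, and let $e_j(Z)$ be their elementary symmetric polynomial of degree $j$. The supercharge
\begin{equation}
Q=Q_1+\sqrt m\,\binom kj^{-1}\gamma_0K\,e_j(Z)
\end{equation}
is homogeneous of degree $q$, and $N=(q+1)m+o(m)$. The squared couplings of the second term add up to $m^2/\binom kj\le1$. The matrices $M_r$ of $Q_1$ have norm one, so $\|M_r\|\le1+\binom qr^{1/2}$ for $Q$, while $\sigma^2\ge m$.

The $Z_b$ commute with $Q$. They all equal $+1$ on a fraction $2^{-k}$ of the Hilbert space, and there $Q$ reduces to Eq.~(\ref{hub}). The fraction of zero modes is therefore at least $2^{-k}$ times the bound in Eq.~(\ref{hubzero}). Since $2/j=4/(q-3)$, this proves (c).

\section{BPS states of the $\mathcal N=2$ model}

For $n$ complex fermions, the cubic $\mathcal N=2$ model \cite{fu} is defined by
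\begin{equation}
\mathcal Q=\sum_{a<b<c}C_{abc}\,c_a^\dagger c_b^\dagger c_c^\dagger,\qquad H=\{\mathcal Q,\mathcal Q^\dagger\}.
\end{equation}
Its BPS states are the zero modes of $Q=\mathcal Q+\mathcal Q^\dagger$, which has the form (\ref{Q}) with $N=2n$. The Witten index shows that there are at least $3^{n/2}$ of them for any couplings \cite{fu}.

In this model we can remove all assumptions on the sizes of the couplings. The slice rank of $C\in\Lambda^3\mathbb C^n$ is the least $r$ such that $C=\sum_{a=1}^ru_a\wedge\omega_a$, with vectors $u_a$ and two-forms $\omega_a$. It is the smallest number of fermions, in any basis, that meet every term of the supercharge.

\begin{theorem}
If $C\ne0$ has slice rank $r$, the number of BPS states is at most $2^ne^{-r/50}$.
\end{theorem}

The BPS states represent the cohomology of multiplication by $C$ in the exterior algebra. Their number is therefore unchanged under $C\to gC$ for any invertible $g$. In Appendix C we show that $g$ can be chosen so that $N_*\ge2r-\epsilon$, for any $\epsilon>0$. The theorem then follows from Theorem 1, because $2f(0)>1/50$.

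The linear dependence on $r$ is optimal. The first block model of section III has slice rank at most $n/3$, and exactly $2^n(3/4)^{n/3}$ BPS states.

The analogous statement for $\mathcal N=1$ is false. If $r$ fermions meet every term of a real cubic supercharge, then $\sigma^2\le r\tau$. The cubic supercharge $Q_1$ of Eq.~(\ref{hub}) has $\sigma^2=m$ and $\tau=1$, so its slice rank is at least $m$. The same holds for $Q$, since deleting $\gamma_0$ cannot increase the rank. Nevertheless $Q$ has a fraction of order at least $m^{-1/2}$ of zero modes. In Theorem 1, the quantity $N_*$ cannot be replaced by a multiple of the slice rank.

\section{Outlook and conclusions}

The vanishing of the chiral condensate found in Ref.~\cite{ggjv} holds for every sequence of cubic supercharges with $N_*\to\infty$. The fraction of small eigenvalues is exponentially small in $N_*$, whatever the correlations among the couplings. The Gaussian ensemble is not extremal: its entropy, as given by the path integral, is exceeded by other isotropic couplings. For $q\ge5$, isotropy and the covariance of the couplings no longer decide whether there is a condensate.

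We have not determined the optimal constants. For isotropic cubic couplings, the exponent for zero modes lies between $0.0101$ and $0.048$, and the largest value of $E_0^2/\sigma^2$ lies between $7$ and $15/2$. It would be interesting to know whether the two block models are the extremal cases. We also leave open whether the condition $\tau_q=O(\sigma^2/N)$ implies an exponential bound for $q=5$ and $q=7$. Finally, our bounds count levels in windows that are much wider than the level spacing. They do not address the microscopic density or the Thouless energy.

\appendix

\section{Bound on the partition function}

In this Appendix we prove that
\begin{equation}
\tr e^{-\beta S}\le\left(\frac34+\frac14e^{-8\tau\beta}\right)^{\Tr R/2\tau},
\label{goal}
\end{equation}
which is equivalent to Eq.~(\ref{main}) by Eq.~(\ref{S}).

\emph{The heat equation.} Each $U\in{\rm Spin}(N)$ defines a rotation $O\in SO(N)$ by $U\gamma_kU^{-1}=\sum_jO_{jk}\gamma_j$. If the eigenvalues of $O$ are $e^{\pm2ia_l}$, with $l=1,\dots,N/2$, then $U$ is conjugate to $\pm\prod_l(\cos a_l+\sin a_l\,\gamma_{2l-1}\gamma_{2l})$. Hence
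\begin{equation}
|\tr U|=\prod_l|\cos a_l| .
\label{char}
\end{equation}
The curve $Ue^{-isB_i}$ covers the curve $Oe^{2sJ_i}$. Let $\partial_i$ be the derivative along it at $s=0$, and put $L=\sum_i\partial_i^2$. The function
\begin{equation}
u(\beta,U)={\rm Re}\,\tr(Ue^{-\beta S})
\end{equation}
satisfies $\partial_\beta u=Lu$, and $u(\beta,1)$ is the quantity to be bounded.

\emph{The comparison function.} For $0<\kappa<1$, choose $\alpha\in(1/2,1)$ with $\kappa=4\alpha(1-\alpha)$. Define
\begin{equation}
M=\alpha+(1-\alpha)O,\qquad
F=\frac12\log\det M=\frac12\sum_l\log(1-\kappa\sin^2a_l).
\end{equation}
The matrix $M$ is invertible, so $F$ is smooth in $\kappa$ and $U$. We also need the real normal matrices
\begin{equation}
X=M^{-1}\big((1-\alpha)O-\alpha\big),\qquad
W=\frac14(2-O-O^T)(M^TM)^{-1}.
\end{equation}
On an eigenvector of $O$ with eigenvalue $e^{2ia}$, their eigenvalues $\xi$ and $w$ obey
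\begin{equation}
w=\frac{\sin^2a}{d},\qquad
|\xi|^2=\frac{1-\kappa\cos^2a}{d},\qquad
{\rm Im}\,\xi=\frac{\kappa\sin a\cos a}{d},
\end{equation}
where $d=1-\kappa\sin^2a\ge\cos^2a$. It follows that $W\ge0$ and that
\begin{equation}
1-X^TX=\kappa-\kappa(2-\kappa)W,\qquad
\left|\tfrac12(X-X^T)\right|^2\le\kappa^2\Tr W,\qquad
\partial_\kappa F=-\tfrac14\Tr W .
\label{XW}
\end{equation}

Along the curve $Oe^{2sJ_i}$ we have $M^{-1}\partial_iM=(1+X)J_i$ and $M^{-1}\partial_i^2M=2(1+X)J_i^2$. Differentiating the logarithm of the determinant gives
\begin{equation}
\partial_iF=\frac12\Tr XJ_i,\qquad
\partial_i^2F=\frac12\Tr J_i^2-\frac12\Tr(XJ_i)^2 .
\end{equation}
Only the antisymmetric part of $X$ contributes to $\partial_iF$. The first relation in Eq.~(\ref{two}) and Eq.~(\ref{XW}) therefore give
\begin{equation}
\sum_i(\partial_iF)^2\le\frac\tau2\kappa^2\Tr W .
\label{grad}
\end{equation}
By the Cauchy-Schwarz inequality, $-\Tr(XJ_i)^2\le|XJ_i|^2=\Tr(X^TXJ_i^TJ_i)$. We sum over $i$ with the second relation in Eq.~(\ref{two}), and use $\Tr WR\le\tau\Tr W$:
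\begin{equation}
LF\le-\Tr\big[(1-X^TX)R\big]\le-\kappa\Tr R+\tau\kappa(2-\kappa)\Tr W .
\label{lap}
\end{equation}
Adding Eqs.~(\ref{grad}) and (\ref{lap}), we obtain
\begin{equation}
e^{-F}Le^F\le-\kappa\Tr R+\frac\tau2\kappa(4-\kappa)\Tr W .
\label{LF}
\end{equation}

Now let $\kappa$ depend on $\beta$. For $\epsilon>0$ put
\begin{equation}
\kappa(\beta)=\frac4{1+3e^{8\tau(\beta+\epsilon)}},\qquad
\Phi(\beta,U)=\exp\left[F-\Tr R\int_0^\beta\kappa(b)\,db\right].
\end{equation}
Then $0<\kappa<1$ and $\kappa'=-2\tau\kappa(4-\kappa)$. By the last relation in Eq.~(\ref{XW}), $\partial_\beta\log\Phi$ equals the right hand side of Eq.~(\ref{LF}). Hence $\partial_\beta\Phi\ge L\Phi$. Moreover, $\Phi\ge u$ at $\beta=0$, by Eq.~(\ref{char}).

\emph{The maximum principle.} For $\delta>0$, the function $h=u-\Phi-\delta\beta$ satisfies $\partial_\beta h-Lh\le-\delta$, and $h\le0$ at $\beta=0$. Suppose that $h$ had a positive maximum on a compact set $[0,\beta_1]\times{\rm Spin}(N)$. At that point we would have $\beta>0$, $\partial_\beta h\ge0$ and $Lh\le0$, which is a contradiction. Letting $\delta\to0$ gives $u\le\Phi$ everywhere.

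At $U=1$ we have $F=0$. In the limit $\epsilon\to0$,
\begin{equation}
\int_0^\beta\kappa(b)\,db=-\frac1{2\tau}\log\frac{3+e^{-8\tau\beta}}4 .
\end{equation}
This proves Eq.~(\ref{goal}).

\section{Bound on the spectral edge}

Let $\psi$ be an eigenvector of $S$ for its largest eigenvalue $E_0^2+2\sigma^2$. A Gaussian state is a unit vector that is the vacuum of some canonical set of annihilation operators $c_1,\dots,c_{N/2}$, linear in the $\gamma_i$. These states form a compact set that contains a basis. Choose one, $v$, that maximizes $|\langle\psi,v\rangle|$, and define
\begin{equation}
\ell(\phi)=\frac{\langle\psi,\phi\rangle}{\langle\psi,v\rangle} .
\end{equation}

Let $A$ be a pair creation operator, that is, a linear combination of the $c_a^\dagger c_b^\dagger$. By Thouless' theorem \cite{thouless}, $e^{zA}v$ is proportional to a Gaussian state for every complex $z$. Therefore
\begin{equation}
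|\ell(e^{zA}v)|\le\|e^{zA}v\|=1+\frac12|z|^2\|Av\|^2+O(|z|^4).
\end{equation}
The first order in $z$ gives $\ell(Av)=0$, and the second gives $|\ell(A^2v)|\le\|Av\|^2$. Pair creation operators commute, so $4AA'=(A+A')^2-(A-A')^2$. The parallelogram law, followed by a rescaling $(A,A')\to(tA,A'/t)$, then yields
\begin{equation}
|\ell(AA'v)|\le\|Av\|\,\|A'v\| .
\label{bil}
\end{equation}

The quantities $S$, $\sigma$ and $\tau$ do not depend on the orthonormal basis of fermions. We may thus take $\gamma_{2a-1}=c_a+c_a^\dagger$ and $\gamma_{2a}=i(c_a^\dagger-c_a)$. Let $\mu_i=\langle v,B_iv\rangle$, and let $A_i$ be the pair creation part of $B_i$. The vacuum component of $B_i^2v$ is $(\mu_i^2+\|A_iv\|^2)v$ and its four-particle component is $A_i^2v$. Its two-particle component is annihilated by $\ell$. Hence
\begin{equation}
E_0^2+2\sigma^2=\ell(Sv)=\sum_i\mu_i^2+\sum_i\|A_iv\|^2+\sum_i\ell(A_i^2v).
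\label{three}
\end{equation}

For the first sum, $\mu_i=\frac12\Tr J_i^T\Omega$, where the covariance matrix $\Omega$ of $v$ is orthogonal. By Eq.~(\ref{two}), $\sum_i\mu_i^2\le\tau N/2$.

For the other two sums, expand the supercharge in antisymmetrized products, denoted by brackets:
\begin{equation}
Q=\sum_{a<b<c}x_{abc}\,c_a^\dagger c_b^\dagger c_c^\dagger
+\sum_{a<b}\sum_cy_{ab;c}\,[c_a^\dagger c_b^\dagger c_c]+{\rm h.c.}
\end{equation}
These products are orthogonal under $\tr$, and each has squared norm $1/8$. With $|x|$ and $|y|$ the Euclidean norms of the two lists of coefficients, $|x|^2+|y|^2=4\sigma^2$.

Let $P_a$ and $P_a'$ be the pair creation parts of $\{Q,c_a\}$ and $\{Q,c_a^\dagger\}$. They come from $x$ and $y$ respectively, and
\begin{equation}
\sum_a\|P_av\|^2=3|x|^2,\qquad \sum_a\|P_a'v\|^2=|y|^2 .
\end{equation}
Since $A_{2a-1}=(P_a+P_a')/2$ and $A_{2a}=i(P_a'-P_a)/2$, we have
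\begin{equation}
\sum_i\|A_iv\|^2=\frac32|x|^2+\frac12|y|^2,\qquad \sum_iA_i^2=\sum_aP_aP_a' .
\end{equation}
By Eq.~(\ref{bil}) and the Cauchy-Schwarz inequality, the last sum in Eq.~(\ref{three}) has modulus at most $\sqrt3\,|x||y|\le\frac12|x|^2+\frac32|y|^2$. The last two sums thus contribute at most $2|x|^2+2|y|^2=8\sigma^2$. This proves Eq.~(\ref{edge}).

\section{Slice rank and the effective number of fermions}

The argument below is a version, for antisymmetric tensors, of Derksen's comparison between the $G$-stable rank and the slice rank \cite{derksen}. We include it to obtain the constant.

Put $|C|^2=\sum_{a<b<c}|C_{abc}|^2$. For a unit vector $u\in\mathbb C^n$, let $\rho_C(u)$ be the part of this sum that involves $u$, in an orthonormal basis containing $u$. Every normalized Majorana fermion has the form $\gamma=c_u+c_u^\dagger$. For $Q=\mathcal Q+\mathcal Q^\dagger$ we have $\sigma^2=|C|^2/4$ and $\tr(\frac12\{Q,\gamma\})^2=\rho_C(u)/8$. Since $R_{il}=\tr B_iB_l$, it follows that
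\begin{equation}
N_*=\frac{6|C|^2}{\max_u\rho_C(u)} .
\label{Nstar}
\end{equation}

Let $C$ have slice rank $r$. For every subspace $V$ of dimension less than $r$, the projection of $C$ on $\Lambda^3V^\perp$ is nonzero. By compactness of the Grassmannians, the norms of these projections are bounded below by some $\delta>0$.

Fix $\lambda>3/r$. On the invertible matrices with $\|g\|\le1$, consider the function
\begin{equation}
h(g)=|gC|\,|\det g|^{-\lambda}.
\end{equation}
Let the singular values of $g$ be $e^{-w_a}$, with $w_a\ge0$, and put $w=\sum_aw_a$. Fewer than $r$ of the $w_a$ exceed $w/r$. Taking for $V$ the span of the corresponding right singular vectors gives $|gC|\ge\delta e^{-3w/r}$. Thus $h(g)\ge\delta e^{(\lambda-3/r)w}$. The sublevel sets of $h$ are therefore compact, and $h$ attains its minimum at some $g_0$.

Put $C'=g_0C$. Multiply $g_0$ from the left by the matrix that scales a unit vector $u$ by $e^{-s}$, with $s\ge0$, and fixes $u^\perp$. This multiplies $h^2$ by
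\begin{equation}
e^{2\lambda s}\left[1-(1-e^{-2s})\frac{\rho_{C'}(u)}{|C'|^2}\right].
\end{equation}
By minimality, the derivative of this factor at $s=0$ is nonnegative. Hence $\rho_{C'}(u)\le\lambda|C'|^2$ for every $u$. By Eq.~(\ref{Nstar}), the supercharge with couplings $C'$ has $N_*\ge6/\lambda$. This tends to $2r$ as $\lambda\to3/r$, which completes the proof of Theorem 4.

\end{document}
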